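# One Random Order Achieves 5/9 for Monotone Submodular Knapsack at Every Budget That Fits the Costliest Element

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a normalized monotone submodular function on $n$ elements with costs in $[1,r]$. We construct a random order of the elements such that, for every fixed budget $b\ge r$, the longest prefix of cost at most $b$ has expected value at least $5/9$ of the optimum. Without knowing $b$, no deterministic policy guarantees more than $1/2$, even for modular $f$ and $r$ arbitrarily close to $1$. The construction uses $O(n^{3.5r})$ value queries, which is polynomial for each fixed $r$.

For modular $f$, we also give a polynomial-time randomized adaptive policy, allowed to discard elements that do not fit, with ratio $0.52$ at all budgets. Hence randomization beats $1/2$ for a knapsack of unknown capacity, which answers a question of Disser, Klimm, Megow and Stiller. Finally, we lower the upper bound for randomized policies from $8/9$ to $1/(2-\ln2)<0.766$.

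## Introduction

Let $f:2^V\to\mathbb R_{\ge0}$ be monotone and submodular, with $f(\emptyset)=0$ and $|V|=n$. Scale the costs so that the smallest is $1$, and let $r$ be the largest. Greedy Power Density [1] ranks elements by $f(e\mid S)/c(e)^\theta$. It achieves ratio $5/9$ in three regions of $\{(r,b):1\le r\le b\}$, using $\theta=0$ in two of them and $\theta=1$ in the third. The budget enters only through the choice of $\theta$ and the feasibility test. This suggests a question: can one ranking, fixed before $b$ is known, achieve $5/9$ for all $b\ge r$?

We consider two models.

- An *order* is a permutation of $V$. At budget $b$ it returns its longest prefix of cost at most $b$.
- A *policy* tries elements one at a time and may adapt to earlier outcomes. An element that fits is packed irrevocably, and an element that does not fit is discarded.

Neither is told $b$, and an order is a special case of a policy. A randomized order or policy has *ratio* $\alpha$ at $b$ if its expected value is at least $\alpha$ times the optimum for $b$. The budget does not depend on the random choices.

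**Earlier work.** With known $b$, the ratio $1-1/e$ is achievable in polynomial time [6]. With unknown $b$ and modular $f$, Disser et al. [2] proved that the best deterministic ratio is $1/2$ and asked whether randomization improves it. Navarra and Pinotti [3] obtained $1/2$ for modular $f$ when $b\ge r$.

For submodular $f$, Kawase, Sumita and Fukunaga [4] gave a randomized policy with ratio $(1-1/e)/2$. They also proved an upper bound of $8/9$ for randomized policies, already for modular $f$. Klimm and Knaack [5] gave a deterministic policy with ratio about $0.357$. Both policies run in polynomial time and cover all budgets. For equal costs, an order with ratio about $0.728$ exists [7]. To our knowledge, no ratio above $1/2$ was known for general costs, even for modular $f$ and $b\ge r$.

**Results.**

1. For every monotone submodular $f$, one random order has ratio $5/9$ at every $b\ge r$. It is sampled with $O(n^{3.5r})$ value queries (Theorem B.5).
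2. For modular $f$, a polynomial-time randomized policy has ratio $0.52$ at every budget (Theorem C.4).
3. No randomized policy guarantees more than $1/(2-\ln 2)$, and no random order guarantees more than $1/\ln4$. This holds for modular $f$, budgets $b\ge r$ and $r$ arbitrarily close to $1$ (Theorem D.1).

Orders need some restriction on $b$, since otherwise no constant ratio is possible [4]. We do not obtain polynomial time for unbounded $r$ in the first result, nor a ratio above $1/2$ for general submodular $f$ when $b<r$.

**Approach.** A deterministic policy can be led to start with an element that is slightly more expensive, and barely more valuable, than the two elements of an optimal solution. Nothing else then fits. We instead start with the *cheapest* set that passes a random density test and a random value test. Whenever the optimum passes both tests, this set costs no more than the optimum and is packed completely. A careful ordering of the set limits the loss in the other cases.

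Three ingredients are borrowed. Moving a valuable element ahead of a density order is the swap-item idea of [2]. Concatenating optimal sets in greedy order is standard in incremental maximization [8]. Randomly shifted geometric levels, used in Section C, appear for example in [9].

## A Analysis of Random Density Order

Let $s(S):=c(S)/r$ be the *length* of $S$, so that every element has length at most $1$. For $z\ge1$, let
$$\psi(z):=\max\{z/2,\;z-1\}.$$

Let $g$ be normalized, monotone and submodular. The *greedy order* of a set $S$ repeatedly takes the remaining element of $S$ with the largest marginal $g$-value per unit length. These marginal densities are non-increasing by submodularity. Hence every prefix $P$ satisfies
$$g(P)\ge \frac{s(P)}{s(S)}\,g(S).\tag{1}$$

DEFINITION A.1 (GUARDED ORDER). If $s(S)\le1$, the *guarded order* of $S$ is its greedy order. Otherwise, let $Z\cup\{y\}$ be the shortest greedy prefix of length greater than $1$, with last element $y$. The guarded order moves $y$ to the front if $g(\{y\})>g(Z)$, and equals the greedy order otherwise.

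LEMMA A.1. Let $a\ge0$, $\tau\ge s(S)$ and $g(S)\ge a\tau$. For every $z\ge1$, the longest prefix of the guarded order with length at most $z$ has $g$-value at least $a\min\{\tau,\psi(z)\}$.

PROOF. If $s(S)\le z$, the prefix is $S$. Assume $s(S)>z$. By (1), every greedy prefix $P$ has $g(P)\ge a\,s(P)$.

Suppose that $z<s(Z\cup\{y\})$. Then $z<2$, so $\psi(z)=z/2$. Both $Z$ and $\{y\}$ have length at most $1$, and the more valuable one comes first. The prefix therefore has value at least $g(Z\cup\{y\})/2\ge az/2$.

Otherwise, the prefix equals a greedy prefix as a set. Its length exceeds both $1$ and $z-1$, and hence also their average $z/2$. □

**Random Density Order.** Let
$$d:=\max_{S\subseteq V}\frac{f(S)}{\max\{s(S),1\}}.$$
We assume $d>0$, since otherwise $f$ is identically zero.

1. Draw $\rho$ uniformly from $[4/5,1]$. Independently, draw $U$ uniformly from $[1/2,5/2]$ and set $t:=\max\{1,U\}$.
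2. Let $S_1$ be a cheapest set satisfying
$$f(S)\ge\rho d\,\max\{s(S),t'\}.\tag{2}$$
Here $t':=t$ if such a set exists for $t$. Otherwise $t':=1$, for which one exists by the definition of $d$.
3. Let $S_2\subseteq V\setminus S_1$ maximize $f(S\mid S_1)/\max\{s(S),2\}$.
4. List $S_1$ in its guarded order for $f$, and then $S_2$ in its guarded order for $f(\cdot\mid S_1)$. Append the remaining elements, always taking one of largest marginal value per unit cost.

LEMMA A.2. Random Density Order can be sampled with $O(n^{3.5r})$ value queries.

PROOF. Let $h\ge1$ and $s(S)>h$. The shortest greedy prefix of $S$ with length at least $h$ has length less than $h+1$. By (1), its density is at least that of $S$.

Apply this with $h=1$, $h=t$ and $h=2$. The searches for $d$, $S_1$ and $S_2$ can then be restricted to sets of length at most $7/2$. Such sets have at most $3.5r$ elements. Step 4 takes $O(n^2)$ further queries. □

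For the rest of Sections A and B, fix $b\ge r$ and an optimal solution $OPT$ for $b$. Scale $f$ so that $f(OPT)=1$. Let $X$ be the value returned by the order at budget $b$, and let
$$\beta:=\frac br,\qquad u:=\frac1\beta,\qquad \kappa:=\frac1{d\beta},\qquad \tau:=\max\{s(S_1),t'\},\qquad q:=\frac\tau\beta .$$
Since $\max\{s(OPT),1\}\le\beta$, we have $d\ge1/\beta$, that is, $\kappa\le1$. Since $\tau\ge1$, we have $q\ge u$.

DEFINITION A.2 (ADMISSIBLE DENSITY). A number $\sigma$ is *admissible* if $0<\sigma\le\rho/\kappa$.

The number $4/5$ is always admissible. For every admissible $\sigma$, Inequality (2) gives
$$f(S_1)\ge\sigma u\tau=\sigma q.\tag{3}$$

LEMMA A.3. Let $\sigma$ be admissible. If $\rho\le\kappa$ and $t\le\beta$, then $X\ge\sigma tu$.

PROOF. We have $\rho d\max\{s(OPT),t\}\le\kappa d\beta=1$. Thus $OPT$ satisfies (2) with $t'=t$. Since $S_1$ is a cheapest such set, $c(S_1)\le c(OPT)\le b$. Hence $S_1$ is packed completely, and (3) gives $X\ge\sigma u\tau\ge\sigma tu$. □

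The next two lemmas hold for every outcome of $\rho$ and $t$.

LEMMA A.4. Let $\sigma$ be admissible. Then

- (a) $X\ge\sigma\min\{q,\max\{1/2,1-u\}\}$;
- (b) if $1-3u\le q\le1-u$, then $1-X\le(1-\sigma q)\min\{(1+q)/2,\;q+u\}$;
- (c) if $q<1-3u$, then $1-X\le5/12$.

PROOF. Part (a) is Lemma A.1 applied to $S_1$ with $a=\sigma u$ and $z=\beta$.

For the other parts, let $z:=\beta-\tau\ge1$. Then $S_1$ is packed completely, length at least $z$ remains, and $\beta\ge2$. Let $\Delta:=1-f(S_1)$. By feasibility of $S_1$ and (3), we have $0\le\Delta\le1-\sigma q$.

The set $OPT\setminus S_1$ has marginal value at least $\Delta$ and length at most $\beta$. With $\tau_2:=\max\{s(S_2),2\}$, Step 3 therefore ensures
$$f(S_2\mid S_1)\ge\Delta u\tau_2 .$$
Applying Lemma A.1 to $S_2$ gives
$$1-X\le\Delta\bigl(1-u\min\{\tau_2,\psi(z)\}\bigr).\tag{4}$$

In case (b), we have $z\le3$, so $\psi(z)\le2\le\tau_2$. Since $uz=1-q$, the second factor in (4) equals $\min\{(1+q)/2,\,q+u\}$.

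In case (c), let $m:=z-1>2$. We claim that
$$1-X\le\Delta(1-2u)e^{-(m-2)u}.\tag{5}$$
For every $h\ge2$, we have
$$1-hu\le(1-2u)\bigl(1-(h-2)u\bigr)\le(1-2u)e^{-(h-2)u}.\tag{6}$$
If $\tau_2>m$, then (5) follows from (4) and (6) with $h=m$.

If $\tau_2\le m$, then $S_2$ is packed completely, leaving a gap to $f(OPT)$ of at most $\Delta(1-\tau_2u)$. For any current set $S$,
$$\sum_{o\in OPT\setminus S}f(o\mid S)\ge1-f(S).$$
Thus each later element $v$ multiplies the gap by at most $1-s(v)u\le e^{-s(v)u}$, as in [1, Lemma A.1].

If all of $V$ is packed, the gap is zero. Otherwise the packed prefix has length greater than $\beta-1$, so these later elements have total length greater than $m-\tau_2$. Hence
$$1-X\le\Delta(1-\tau_2u)e^{-(m-\tau_2)u},$$
and (6) with $h=\tau_2$ gives (5).

Finally, $(m-2)u=1-q-3u$. Since $4/5$ is admissible, (5) yields
$$1-X\le e^{-1}\cdot\Bigl(1-\tfrac45q\Bigr)e^{q}\cdot(1-2u)e^{3u}.$$
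The factor in $q$ is maximized at $q=1/4$, and the factor in $u$ at $u=1/6$. The product is therefore at most $\frac8{15}e^{-1/4}<\frac5{12}$. □

Define
$$G(\sigma,u):=\frac{(1+\sigma u)^2}{4\sigma}=\frac1{4\sigma}+\frac u2+\frac{\sigma u^2}4 .$$
For $\sigma,u\in(0,1]$, this function is increasing in $u$, and it is convex and decreasing in $\sigma$.

LEMMA A.5. Let $\sigma$ be admissible. Then $1-X\le\max\{G(\sigma,u),5/12\}$. If $\beta\le4$, then $1-X\le G(\sigma,u)$.

PROOF. For every real $p$,
$$(1-\sigma p)(p+u)=\frac{(1-\sigma p)(\sigma p+\sigma u)}{\sigma}\le G(\sigma,u).\tag{7}$$
If $q>1-u$, Lemma A.4(a) gives $1-X\le1-\sigma(1-u)$, which is the left side of (7) at $p=1-u$. If $1-3u\le q\le1-u$, use Lemma A.4(b) and (7) at $p=q$.

The remaining case is covered by Lemma A.4(c). It cannot occur when $\beta\le4$, because then $q\ge u\ge1-3u$. □

## B Guarantees of Random Density Order

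LEMMA B.1. When $1\le b/r\le5/2$, it holds that $\mathbb E[X]\ge\sqrt5/4>5/9$.

PROOF. Let $k:=\max\{\kappa,4/5\}$ and $\sigma:=\rho/k$. Then $\sigma$ is admissible and $\sigma\le5/4$.

We first show that $X\ge\sigma/2$ for every outcome. For $q\ge1/2$, this is Lemma A.4(a). For $q<1/2$, we have $2/5\le u\le q<1/2$, so Lemma A.4(b) applies and gives
$$2X\ge1-q+\sigma q(1+q).$$
Since $q\ge2/5$ implies $1-q\le5q^2$, we have
$$\sigma(1-q-q^2)\le\tfrac54(1-q-q^2)\le1-q.$$
Hence $2X\ge\sigma$.

Together with Lemma A.3, this shows that
$$X\ge\frac\sigma2+\sigma\,\mathbf 1[\rho\le\kappa]\,Y,\qquad\text{where } Y:=\Bigl(\frac t\beta-\frac12\Bigr)^{+}\mathbf 1[t\le\beta].$$

The variable $t$ has an atom of mass $1/4$ at $1$ and density $1/2$ on $(1,5/2]$. For $\beta\le2$,
$$\mathbb E[Y]=\frac14\Bigl(\frac1\beta-\frac12\Bigr)+\frac12\int_1^\beta\Bigl(\frac t\beta-\frac12\Bigr)dt=\frac1{4\beta}-\frac18+\frac{\beta-1}{4\beta}=\frac18 .$$
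For $2<\beta\le5/2$,
$$\mathbb E[Y]=\frac12\int_{\beta/2}^{\beta}\Bigl(\frac t\beta-\frac12\Bigr)dt=\frac\beta{16}\ge\frac18 .$$

Moreover, $\mathbb E[\rho]=9/10$ and $\mathbb E\bigl[\rho\,\mathbf 1[\rho\le\kappa]\bigr]=\frac52\bigl(k^2-\frac{16}{25}\bigr)$. By independence of $\rho$ and $t$,
$$\mathbb E[X]\ge\frac9{20k}+\frac5{16k}\Bigl(k^2-\frac{16}{25}\Bigr)=\frac1{4k}+\frac{5k}{16}\ge\frac{\sqrt5}4 .\qquad\square$$

LEMMA B.2. When $b/r>5/2$, every outcome with $\rho\ge\kappa$ satisfies $X\ge5/9$.

PROOF. Here $\sigma=1$ is admissible. If $\beta\ge3$, Lemma A.5 gives $1-X\le\max\{G(1,1/3),5/12\}=4/9$.

Let $5/2<\beta<3$, so that $q\ge u>1/3$. If $q>1-u$, Lemma A.4(a) gives $X\ge1-u>3/5$. Otherwise, Lemma A.4(b) gives $X\ge(1+q^2)/2\ge5/9$. □

For $b/r>5/2$, it remains to bound the expectation conditioned on the event $\mathcal E:=\{\rho<\kappa\}$. We may assume $\kappa>4/5$, since otherwise $\mathcal E$ is empty.

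Set $\sigma:=\rho/\kappa$. Given $\mathcal E$, this variable is uniform on $[4/(5\kappa),1)$ and independent of $t$. In particular, it lies in $[4/5,1]$ and has mean at least $9/10$. A convex non-increasing function $\phi$ on $[4/5,1]$ lies below its chord, which is also non-increasing. Therefore
$$\mathbb E[\phi(\sigma)\mid\mathcal E]\le\frac{\phi(4/5)+\phi(1)}2 .\tag{8}$$

LEMMA B.3. When $5/2<b/r\le4$, it holds that $\mathbb E[X\mid\mathcal E]>5/9$.

PROOF. With probability $3/4$ we have $t<2$. In this case we use $X\ge1-G(\sigma,u)$ from Lemma A.5. By (8),
$$\mathbb E[G(\sigma,u)\mid\mathcal E]\le\frac9{32}+\frac u2+\frac{9u^2}{40}.$$

With probability $1/4$ we have $t\ge2$, and then $t$ has mean $9/4$. Since $t\le\beta$, Lemma A.3 gives $X\ge\sigma tu$. Hence
$$\mathbb E[X\mid\mathcal E]\ge\frac34\Bigl(\frac{23}{32}-\frac u2-\frac{9u^2}{40}\Bigr)+\frac14\cdot\frac9{10}\cdot\frac94u=\frac{69}{128}+\frac{21u-27u^2}{160}.$$

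The concave function $21u-27u^2$ exceeds $7/2$ at both $u=1/4$ and $u=2/5$. The bound is thus at least $\frac{69}{128}+\frac7{320}>0.56$. □

LEMMA B.4. When $b/r>4$, it holds that $\mathbb E[X\mid\mathcal E]>5/9$.

PROOF. By Lemma A.5, $1-X\le\phi(\sigma):=\max\{G(\sigma,1/4),5/12\}$. This function is convex and non-increasing, with $\phi(4/5)=9/20$ and $\phi(1)=5/12$. By (8), the expected gap is at most $13/30<4/9$. □

The three regions
$$1\le b/r\le5/2,\qquad 5/2<b/r\le4,\qquad b/r>4$$
cover all pairs with $r\le b$. Lemma B.1 handles the first, and Lemmas B.2–B.4 handle the other two. The construction never uses $b$. Together with Lemma A.2, this proves the main result.

THEOREM B.5. For every normalized monotone submodular $f$ with costs in $[1,r]$, Random Density Order has ratio at least $5/9$ at every budget $b\ge r$. Its distribution does not depend on $b$, and it is sampled with $O(n^{3.5r})$ value queries.

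## C Analysis of a Mixed Policy for Modular Objectives

In this section, $f(S)=w(S):=\sum_{e\in S}w(e)$ and the budget is arbitrary. Delete elements of value zero, and sort the others by non-increasing $w(e)/c(e)$ with a fixed tie-breaking rule.

Let $V_b:=\{e:c(e)\le b\}$, which we may assume is nonempty, and let $W:=w(OPT)$. Let $P$ be the longest prefix of $V_b$ with cost at most $b$, and let $y$ be the next element of $V_b$. If there is no next element, set $w(y):=0$. The fractional knapsack bound gives
$$w(P)+w(y)\ge W.\tag{9}$$

We combine three policies. The first, *Greedy*, tries all elements in sorted order.

LEMMA C.1. Greedy obtains at least $w(P)$, and also at least $W-\max_{o\in OPT}w(o)$.

PROOF. Greedy packs $P$, which gives the first bound. The second is immediate if no element of $OPT$ is rejected.

Otherwise, let $o$ be the first rejected element of $OPT$, and let $S$ be the packed set at that time. Put $R:=OPT\setminus(S\cup\{o\})$. Since $c(S)+c(o)>c(OPT)$, we have $c(S\setminus OPT)>c(R)$. Every element of $S\setminus OPT$ is at least as dense as every element of $R$. Hence $w(S\setminus OPT)\ge w(R)$, and so $w(S)\ge W-w(o)$. □

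The second policy, *Swap*, is an adaptive version of the policy of [2]. Call an element *dominant* if its value exceeds the total value of all earlier elements of the current ground set. Swap tries the last dominant element. If it does not fit, Swap deletes it from the ground set and repeats. Once an element fits, Swap runs Greedy on the remaining elements.

LEMMA C.2. Swap obtains at least $\max\{w(P),w(y)\}$.

PROOF. Let $x$ be the first packed element, and let $V'\supseteq V_b$ be the ground set at that time. Let $P'$ be the longest prefix of $V'$ with cost at most $b$, and let $y'$ be the next element, if any. Then $P'\subseteq P$. If $y'\in V_b$, then $P'=P$ and $y'=y$.

Suppose that $x\notin P'$. A dominant element after $y'$ has value greater than $w(P')+w(y')\ge W$, so it cannot fit. Thus $x=y'=y$, and dominance gives $w(y)>w(P)$.

Suppose that $x\in P'$. Then Swap packs all of $P$. If $y$ exists, so does $y'$, and $y'$ is not dominant because it follows $x$. Either $y'=y$, or $y'$ precedes $y$ and costs more than $b\ge c(y)$. In both cases, $w(y)\le w(y')\le w(P')\le w(P)$. □

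The third policy, *Levels*, draws $\xi$ uniformly from $[0,1)$ and considers the levels $\lambda=3^{j+\xi}$, $j\in\mathbb Z$, lying between $\min_e w(e)/3$ and $w(V)$.

For each level, cap the element values at $\lambda$ and round them down to multiples of $\lambda/(100n)$. Let $L_\lambda$ be a cheapest set that has rounded value at least $0.99\lambda$ and contains an element $h_\lambda$ with $w(h_\lambda)\ge\lambda/3$. Skip the level if there is no such set. The standard knapsack dynamic program, run once for each choice of $h_\lambda$, finds $L_\lambda$ in polynomial time.

Levels tries the elements $h_\lambda$ in decreasing order of $\lambda$ until one fits. It then tries the rest of that set $L_\lambda$ and stops.

LEMMA C.3. Let $A$ be a set with $c(A)\le b$ that contains an element of value at least $w(A)/3$. Then Levels obtains at least $0.6\,w(A)$ in expectation.

PROOF. Let $\lambda$ be the level in $(w(A)/3,w(A)]$. The set $A$ is a candidate for $L_\lambda$, so $c(L_\lambda)\le b$. The first success therefore occurs at some level $\lambda'\ge\lambda$.

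If $\lambda'=\lambda$, all of $L_\lambda$ is packed. If $\lambda'>\lambda$, the first packed element has value at least $\lambda'/3\ge\lambda$. Either way, the value is at least $0.99\lambda$.

Since $\log_3(w(A)/\lambda)$ is uniform on $[0,1)$, we have $\mathbb E[\lambda]=2w(A)/(3\ln3)$. Finally, $0.99\cdot2/(3\ln3)>0.6$. □

THEOREM C.4. For modular $f$, run Greedy, Swap and Levels with probabilities $2/5$, $2/5$ and $1/5$. This polynomial-time policy has ratio at least $0.52$ at every budget.

PROOF. Let $\varphi:=w(y)/W\in[0,1]$. By (9) and Lemmas C.1 and C.2, Greedy has ratio at least $1-\varphi$ and Swap has ratio at least $\max\{\varphi,1-\varphi\}$. These two ratios sum to at least $1$.

If $OPT$ contains an element of value at least $W/3$, apply Lemma C.3 with $A=OPT$. The mixture has ratio at least $\frac25+\frac15\cdot0.6=0.52$.

Otherwise, Greedy has ratio at least $2/3$. Levels has ratio at least $0.6\varphi$, by Lemma C.3 with $A=\{y\}$ when $y$ exists. The mixture has ratio at least
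$$\frac4{15}+\frac25\max\{\varphi,1-\varphi\}+0.12\varphi .$$
This expression is minimized at $\varphi=1/2$, where it exceeds $0.526$. □

## D Limits of Randomization

The following instance is a variant of the deterministic hard instance of [2]. Part (a) is their bound. We include it to show that it holds under the assumption of Theorem B.5.

THEOREM D.1. For every $\varepsilon>0$, there is a modular instance with $r\le1+\varepsilon$ on which a ratio $\alpha$ guaranteed at all budgets in $[r,3)$ satisfies

- (a) $\alpha\le1/2+\varepsilon$ for deterministic policies;
- (b) $\alpha\le1/(2-\ln2)+\varepsilon$ for randomized policies;
- (c) $\alpha\le1/\ln4+\varepsilon$ for random orders.

PROOF. Let $N$ be large and even. For each $i=1,\dots,N$, create two elements of *type* $i$, with value $i/N$ and cost $1+\delta_i$, where $\delta_i:=\eta(3^i-3)$. Choose $\eta>0$ so that $r=1+\delta_N\le\min\{1+\varepsilon,4/3\}$. Note that $\delta_{i+1}>2\delta_i$.

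Consider the budgets $b_0:=r$ and $b_i:=2+2\delta_i$. At $b_0$, only one element fits and the optimum is $1$. At $b_i$, the optimum is at least $2i/N$, at most two elements fit, and an element of type greater than $i$ fits only alone.

At all these budgets, the first element tried is packed. Its type $J$ therefore has the same distribution at each of them. A ratio $\alpha$ requires
$$\frac{\mathbb E[J]}N\ge\alpha,\qquad \frac{\mathbb E[J]}N+\frac iN\Pr[J\le i]\ge\frac{2\alpha i}N\quad(1\le i\le N).\tag{10}$$
Let $H:=\sum_{i=N/2+1}^N1/i$, which is less than $\ln 2$ and tends to $\ln2$.

(a) If $J\le N/2+1$, the first inequality gives $\alpha\le1/2+1/N$. Otherwise, the second with $i=J-1$ gives $\alpha\le J/(2J-2)\le1/2+1/N$.

(b) Divide the second inequality of (10) by $i$ and sum over $N/2<i\le N$. At most $N-J+1$ indices satisfy $i\ge J$, so
$$\alpha\le1+\frac1N-(1-H)\frac{\mathbb E[J]}N\le1+\frac1N-(1-H)\alpha .$$
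Hence $\alpha\le(1+1/N)/(2-H)$.

(c) Let $M$ be the larger of the types of the first two elements of the order. The value at $b_i$ is at most $\frac MN(1+\mathbf 1[M\le i])$.

For $N/2\le i<N$, give $b_i$ the weight $N/i-N/(i+1)$. These weights sum to $1$, and those with $i\ge M$ sum to at most $N/M-1$. The weighted value of every order is therefore at most $1$. The weighted optimum is at least $\sum_{i=N/2}^{N-1}2/(i+1)=2H$. Hence $\alpha\le1/(2H)$.

Taking $N$ sufficiently large proves all three parts. □

Summarizing Theorems B.5, C.4 and D.1, the best ratio of a random order for monotone submodular objectives and $b\ge r$ lies in $[5/9,\,1/\ln4]$. The best ratio of a randomized policy for modular objectives and arbitrary budgets lies in $[0.52,\,1/(2-\ln2)]$. Both intervals lie strictly above the deterministic limit $1/2$.
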